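\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\uK}{\underline{K}}
\newcommand{\uH}{\underline{H}}

\begin{document}

\begin{frontmatter}

\title{Updating Orthogonal Vector-Valued Rational Functions with Two QR Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthonormal vector-valued rational functions with prescribed distinct finite poles and tangential directions are generated by a generalized Hessenberg pencil, which solves an inverse eigenvalue problem. Vermeiren (2026) proved that rotations update this pencil when a node and a pole are added. We give a shorter proof, under the assumptions implicit in that theorem: the pencil is regular and the enlarged inner product is positive definite. We show that the inverse eigenvalue problem amounts to triangular factorizations of two explicit matrices. Each of them gains one row and one column in an update, so the theorem follows from two standard QR updates. No eigenvalues are swapped, and the new pole and its direction need no separate treatment. The proof holds for any number of components and uses $n$ rotations on each side of the pencil to pass from size $n$ to size $n+1$.
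\end{abstract}

\end{frontmatter}

\section{Introduction}
Functions that are orthonormal for a discrete inner product are usually represented by their recurrence coefficients. Computing these coefficients from the nodes and weights is an inverse eigenvalue problem (IEP). For polynomials, one seeks a unitary $Q$ with a prescribed first column and an upper Hessenberg $H$ such that $ZQ=QH$, where the diagonal matrix $Z$ holds the nodes. An \emph{updating} algorithm builds the solution one node at a time by means of rotations. This idea goes back to Rutishauser~\cite{Rut} and Gragg and Harrod~\cite{GH}; see also Elhay, Golub and Kautsky~\cite{EGK}. Bultheel and Van Barel~\cite{BVB} treated vector-valued polynomials.

Rational functions with prescribed poles were first handled with semiseparable-plus-diagonal matrices, in the scalar case by Van Barel et al.~\cite{VFGM} and in the vector case by Delvaux and Van Barel~\cite{DVB}. Van Buggenhout, Van Barel and Vandebril~\cite{VVV} used a pencil of Hessenberg matrices instead, for which the IEP reads
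\begin{equation*}
ZQK=QH.
\end{equation*}
Updating procedures also exist for Sobolev orthonormal rational functions~\cite{FVVV} and multiple orthogonal polynomials~\cite{FVV}.

Vermeiren~\cite{Ver} extended the pencil formulation to vector-valued rational functions in which each pole carries a tangential direction. The main theorem of that paper~\cite[Theorem~3.4]{Ver}, stated there for two components, says that rotations turn a solution of size $n$ into one of size $n+1$. Its proof, the only one we know of, has four stages. Two rotations absorb the new weight. The resulting fill-in is removed by $n-2$ eigenvalue swaps in $2\times2$ pencils~\cite{VD}. Two more rotations place the new pole on two subdiagonals. A last rotation, found by evaluating rational functions at that pole, corrects the direction of the residue.

Here we replace these stages by one observation. Let $X$ contain the weighted samples of the partial fraction basis, and let $C$ consist of the columns of $X$ that belong to the poles. We show in Lemma~\ref{lem:criterion} that, given $ZQK=QH$ with $Q$ unitary, all remaining requirements of the IEP together are equivalent to
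\begin{equation*}
X=QR,\qquad C=QKS,
\end{equation*}
with $R$ and $S$ upper triangular and $R$ nonsingular. An update appends one row and one column to both $X$ and $C$. Restoring the first factorization gives the rotations on the left of the pencil, and restoring the second gives those on the right. This proves the theorem for any number of components, with $2n$ rotations where~\cite{Ver} uses $2n+1$. As in that theorem, the poles are finite and distinct. We also state two assumptions that are implicit there: $K$ is nonsingular and the enlarged inner product is positive definite. Neither can simply be dropped (Remark~\ref{rem:hyp}).

The ingredients have clear precedents. Updating a QR factorization by rotations is classical~\cite{GGMS}, and the connection between adding a node and modifying a triangular factorization is known~\cite{EGK,VVV}. Fasino~\cite{Fas} obtained semiseparable-plus-diagonal matrices from the QR factorization of a rational Krylov matrix, and Berljafa and G\"uttel~\cite{BG} related Hessenberg pencils to rational Krylov spaces. Closest to our lemma is the proof of the rational implicit Q theorem by Camps, Meerbergen and Vandebril~\cite[Section~5]{CMV}. For ordinary Hessenberg pencils, it identifies the left and right transformations through two QR factorizations, in order to prove uniqueness. Finally, in its discussion of the AAA algorithm, \cite[Section~6.3]{Ver} observes that the Arnoldi process yields a matrix $K$ whose columns are scaled columns of $R$, and suggests updating $X=QR$. Our contribution is the two-factorization criterion for the tangential problem and its use to construct the update. The proofs below rely on none of these results.

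Section~\ref{sec:problem} states the IEP. Section~\ref{sec:updating} proves the theorem and then discusses its hypotheses and cost. Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
We use the setting of~\cite[Section~2]{Ver}, with $p\ge1$ components in place of two. Throughout, $n\ge p$.

\begin{definition}\label{def:space}
Let $\zeta_1,\ldots,\zeta_{n-p}\in\C$ be distinct poles with nonzero tangential directions $\vec d_1,\ldots,\vec d_{n-p}\in\C^p$. Put $\Lambda=\operatorname{diag}(\zeta_1,\ldots,\zeta_{n-p})$, $D=[\vec d_1,\ldots,\vec d_{n-p}]$ and
\begin{equation*}
B(z)=\begin{bmatrix}I_p & D(zI-\Lambda)^{-1}\end{bmatrix}
=\begin{bmatrix}\vec e_1,\ldots,\vec e_p,\ \dfrac{\vec d_1}{z-\zeta_1},\ldots,\dfrac{\vec d_{n-p}}{z-\zeta_{n-p}}\end{bmatrix}.
\end{equation*}
The space $\mathcal R_j$ is spanned by the first $j$ columns of $B(z)$, and $\mathcal R_0=\{\vec 0\}$.
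\end{definition}

The columns of $B$ are linearly independent functions. Hence $\Phi=[\vec\phi_1,\ldots,\vec\phi_n]$ satisfies $\vec\phi_j\in\mathcal R_j\setminus\mathcal R_{j-1}$ for all $j$ exactly when $\Phi=BU$ for a nonsingular upper triangular matrix $U$.

\begin{definition}\label{def:inner}
For nodes $z_1,\ldots,z_n\in\C$, none of which is a pole, and weights $\vec w_1,\ldots,\vec w_n\in\C^p$, let
\begin{equation*}
\langle\vec\phi,\vec\psi\rangle=\sum_{i=1}^n\vec\psi(z_i)^H\vec w_i\vec w_i^H\vec\phi(z_i),\qquad \vec\phi,\vec\psi\in\mathcal R_n.
\end{equation*}
We write $Z=\operatorname{diag}(z_1,\ldots,z_n)$ and $W=[\vec w_1,\ldots,\vec w_n]^H$.
\end{definition}

Let $X\in\C^{n\times n}$ be the matrix with rows $\vec w_i^HB(z_i)$. Then
\begin{equation*}
X=\begin{bmatrix}W& C\end{bmatrix},\qquad C\in\C^{n\times(n-p)},\qquad C_{ij}=\frac{\vec w_i^H\vec d_j}{z_i-\zeta_j}.
\end{equation*}
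The Gram matrix of the columns of $B$ is $X^HX$, so the inner product is positive definite if and only if $X$ is nonsingular.

A matrix, square or not, is \emph{$p$-Hessenberg} if its $(i,j)$ entry vanishes for $i>j+p$, and \emph{upper triangular} if it vanishes for $i>j$. We denote the first $n-p$ columns of $H,K\in\C^{n\times n}$ by $\uH,\uK$. The following is~\cite[Problem~2.5]{Ver}.

\begin{problem}[IEP of size $n$]\label{prob:IEP}
Given the data of Definitions~\ref{def:space} and~\ref{def:inner}, find a unitary $Q\in\C^{n\times n}$ and $p$-Hessenberg matrices $H,K\in\C^{n\times n}$ such that
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $ZQK=QH$;
\item\label{D2} $W=Q[\vec e_1,\ldots,\vec e_p]R_W$ with $R_W$ upper triangular and nonsingular;
\item\label{D3} $k_{j+p,j}\ne0$ and $h_{j+p,j}/k_{j+p,j}=\zeta_j$ for $j=1,\ldots,n-p$;
\item\label{D4} $\vec\phi_j\in\mathcal R_j\setminus\mathcal R_{j-1}$ for $j=1,\ldots,n$, where $\Phi=[\vec\phi_1,\ldots,\vec\phi_n]$ is generated by
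\begin{equation}\label{eq:rec}
[\vec\phi_1,\ldots,\vec\phi_p]=R_W^{-1},\qquad z\,\Phi(z)\uK=\Phi(z)\uH.
\end{equation}
\end{enumerate}
\end{problem}

By~\ref{D3}, column $j$ of the recurrence expresses $k_{j+p,j}(z-\zeta_j)\vec\phi_{j+p}$ in terms of earlier functions, so~\eqref{eq:rec} determines $\Phi$.

The basis $B$ satisfies a recurrence of the same shape. The identity $z/(z-\zeta)=1+\zeta/(z-\zeta)$ gives
\begin{equation}\label{eq:model}
zB(z)J=B(z)T,\qquad J=\begin{bmatrix}0\\ I_{n-p}\end{bmatrix},\qquad T=\begin{bmatrix}D\\ \Lambda\end{bmatrix}.
\end{equation}
Both $J$ and $T$ are $p$-Hessenberg, with $(j+p,j)$ entries $1$ and $\zeta_j$, respectively. Note that $C=XJ$, and that sampling~\eqref{eq:model} at the nodes gives $ZXJ=XT$.

\section{Updating algorithm}\label{sec:updating}
The recursion starts at $n=p$. If $W$ is nonsingular, a QR factorization $W=QR_W$ and the pencil $(H,K)=(Q^HZ,Q^H)$ solve the IEP.

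A \emph{rotation} in the plane $(i,j)$ is an identity matrix whose principal submatrix in rows and columns $i,j$ is replaced by a $2\times2$ unitary matrix of determinant one. Its inverse is again a rotation. Applied from the left, a suitable rotation annihilates any chosen entry of row $j$ and changes only rows $i$ and $j$. The first lemma is the usual QR update~\cite{GGMS}.

\begin{lemma}\label{lem:qr}
Let $0\le m\le n$, and let $A\in\C^{(n+1)\times(m+1)}$ have an upper triangular leading $n\times m$ block. Then $GA$ is upper triangular for a product $G$ of $n$ rotations.
\end{lemma}
\begin{proof}
For $j=1,\ldots,m$, annihilate entry $(n+1,j)$ by a rotation in the plane $(j,n+1)$. For $i=m+2,\ldots,n+1$, annihilate entry $(i,m+1)$ by a rotation in the plane $(m+1,i)$. Each rotation combines two rows that vanish to the left of the column being treated, so no zero below the diagonal is lost.
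\end{proof}

The second lemma translates the IEP into two factorizations. We use the fact that multiplication by nonsingular upper triangular matrices, on either side, keeps a matrix $p$-Hessenberg. It multiplies the $(j+p,j)$ entry by the $(j+p)$th diagonal entry of the left factor and the $j$th diagonal entry of the right factor.

\begin{lemma}\label{lem:criterion}
Let $Q,H,K\in\C^{n\times n}$ satisfy $ZQK=QH$, with $Q$ unitary. They solve Problem~\ref{prob:IEP} if and only if
\begin{equation}\label{eq:criterion}
X=QR\qquad\text{and}\qquad C=QKS
\end{equation}
for upper triangular matrices $R\in\C^{n\times n}$ and $S\in\C^{n\times(n-p)}$, with $R$ nonsingular. In that case, $\Phi=BR^{-1}$.
\end{lemma}
\begin{proof}
Assume~\eqref{eq:criterion}, and let $S_1$ be the top square block of $S$. Then $XJ=Q\uK S_1$, and $S_1$ is nonsingular because $XJ$ has full column rank. Using $\uH=Q^HZQ\uK$ and $ZXJ=XT$, we obtain
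\begin{equation}\label{eq:pencil}
\uK=RJS_1^{-1},\qquad \uH=RTS_1^{-1}.
\end{equation}
So $(H,K)$ inherits the $p$-Hessenberg form and the ratios~\ref{D3} from $(T,J)$; the last $p$ columns are not restricted by either condition. The first $p$ columns of $X=QR$ give~\ref{D2}, with $R_W$ the leading block of $R$. By~\eqref{eq:model} and~\eqref{eq:pencil}, $\Phi=BR^{-1}$ satisfies~\eqref{eq:rec}, which proves~\ref{D4}.

Conversely, take a solution. By~\ref{D4}, $\Phi=BU$ with $U$ nonsingular and upper triangular. The rows of $XU$ are $\vec w_i^H\Phi(z_i)$. Hence both $Y=XU$ and $Y=Q$ have first $p$ columns $WR_W^{-1}$ and satisfy $ZY\uK=Y\uH$. This equation determines the other columns of $Y$ one by one, since $k_{j+p,j}(Z-\zeta_jI)$ is invertible. Thus $Q=XU$, and we take $R=U^{-1}$.

Next, let $z\to\infty$ in $B(z)U\uK=z^{-1}B(z)U\uH$. Since $B(z)\to[I_p\ \ 0]$, the first $p$ rows of $U\uK$ vanish, that is, $U\uK=JV$ for a square matrix $V$. As $U\uK$ is $p$-Hessenberg with nonzero $(j+p,j)$ entries, $V$ is upper triangular and nonsingular. Therefore $Q\uK=XJV=CV$, and we take $S=\left[\begin{smallmatrix}V^{-1}\\0\end{smallmatrix}\right]$.
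\end{proof}

We can now prove the updating theorem, which for $p=2$ is~\cite[Theorem~3.4]{Ver}.\footnote{The statement in~\cite{Ver} prints $\widehat Q=Q_L(Q\oplus1)$. This is a misprint: the proof there multiplies $Q\oplus1$ from the right by the inverses of the row rotations, as in~\eqref{eq:update}.} Hats refer to the problem of size $n+1$, and $\oplus$ denotes a block diagonal sum.

\begin{theorem}\label{thm:update}
Let $(H,K)$ and $Q$ solve the IEP of size $n\ge p$, with $K$ nonsingular. Add a node $z_{n+1}$, a weight $\vec w_{n+1}$, and a pole $\zeta_{n+1-p}$ with direction $\vec d_{n+1-p}$, so that they define an IEP of size $n+1$ with a positive definite inner product. Then there are matrices $Q_L$ and $Q_R$, each a product of $n$ rotations, such that
\begin{equation}\label{eq:update}
(\widehat H,\widehat K)=Q_L\,(H\oplus z_{n+1},\,K\oplus1)\,Q_R,\qquad \widehat Q=(Q\oplus1)\,Q_L^H
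\end{equation}
solve the enlarged IEP.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:criterion}, $X=QR$ and $C=QKS$. The matrices $\widehat X$ and $\widehat C$ arise from $X$ and $C$ by appending one row and one column. Since $Q$ and $QK$ are invertible,
\begin{equation}\label{eq:bordered}
\widehat X=(Q\oplus1)\underbrace{\begin{bmatrix}R&*\\ *&*\end{bmatrix}}_{\widetilde R},
\qquad
\widehat C=(QK\oplus1)\underbrace{\begin{bmatrix}S&*\\ *&*\end{bmatrix}}_{\widetilde S}.
\end{equation}
By Lemma~\ref{lem:qr}, there are products $Q_L$ and $Q_R$ of $n$ rotations for which $\widehat R=Q_L\widetilde R$ and $\widehat S=Q_R^H\widetilde S$ are upper triangular. With~\eqref{eq:update}, we have $\widehat Q\widehat K=(QK\oplus1)Q_R$ and $\widehat Q\widehat H=(QH\oplus z_{n+1})Q_R$. Hence
\begin{equation*}
\widehat Z\widehat Q\widehat K=\widehat Q\widehat H,\qquad \widehat X=\widehat Q\widehat R,\qquad \widehat C=\widehat Q\widehat K\widehat S.
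\end{equation*}
Positive definiteness makes $\widehat X$, and thus $\widehat R$, nonsingular. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

The matrix $\widehat K$ is again nonsingular, and it is unitary if $K$ is. The step can therefore be repeated as long as the inner product stays positive definite.

\begin{example}
Let $p=n=2$, $Z=H=\operatorname{diag}(1,2)$ and $W=Q=K=I_2$. Add $z_3=3$, $\vec w_3=[1,1]^T$, $\zeta_1=0$ and $\vec d_1=[1,2]^T$. Then
\begin{equation*}
\widetilde R=\begin{bmatrix}1&0&1\\0&1&1\\1&1&1\end{bmatrix},\qquad
\widetilde S=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad
Q_L=\begin{bmatrix}1/\sqrt2&0&1/\sqrt2\\-1/\sqrt6&2/\sqrt6&1/\sqrt6\\-1/\sqrt3&-1/\sqrt3&1/\sqrt3\end{bmatrix},
\end{equation*}
and $Q_R\vec e_1=[1,1,1]^T/\sqrt3$. The first columns of the new pencil are
\begin{equation*}
\widehat H\vec e_1=\bigl[4/\sqrt6,\ \sqrt2,\ 0\bigr]^T,\qquad \widehat K\vec e_1=\bigl[2/\sqrt6,\ \sqrt2/3,\ -1/3\bigr]^T,
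\end{equation*}
so $\hat h_{31}/\hat k_{31}=0=\zeta_1$. The recurrence gives $\vec\phi_1=[1,0]^T/\sqrt2$, $\vec\phi_2=[-1,2]^T/\sqrt6$ and $\vec\phi_3=([2,2]^T-3\vec d_1/z)/\sqrt3$. The residue of $\vec\phi_3$ is parallel to $\vec d_1$, as required.
\end{example}

Lemma~\ref{lem:criterion} also yields the equivalence, shown in~\cite[Section~2]{Ver}, between the IEP and the orthogonalization problem.

\begin{corollary}\label{cor:equiv}
The functions generated by a solution of the IEP are orthonormal. Conversely, every orthonormal set with $\vec\phi_j\in\mathcal R_j\setminus\mathcal R_{j-1}$, $j=1,\ldots,n$, is generated by a solution with $K$ unitary.
\end{corollary}
\begin{proof}
The Gram matrix of $\Phi=BU$ is $(XU)^H(XU)$. For a solution, $XU=Q$ is unitary. Conversely, if $\Phi=BU$ is orthonormal, put $Q=XU$, take a full QR factorization $Q^HC=KS$, set $H=Q^HZQK$, and apply Lemma~\ref{lem:criterion} with $R=U^{-1}$.
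\end{proof}

\begin{remark}[The hypotheses]\label{rem:hyp}
Positive definiteness is a standing assumption in~\cite{Ver}. By Lemma~\ref{lem:criterion}, no solution exists without it.

By~\ref{D1}, $K$ is nonsingular exactly when the pencil is regular. This is not listed in~\cite[Theorem~3.4]{Ver}, but $K$ is unitary throughout the recursion in that paper. Some such condition is needed. For $n=p$, the pencil $H=K=0$ formally meets~\ref{D1}--\ref{D4}. Then~\eqref{eq:update} gives $\widehat H=z_{n+1}\widehat K$, which contradicts~\ref{D3} because $\zeta_1\ne z_{n+1}$.

Our proof in fact covers every singular $K$ for which the conclusion is true. Write $\zeta$ and $\vec d$ for the new pole and direction. The nonsingularity of $K$ was used only to find the upper part $\vec y$ of the last column of $\widetilde S$, which has to satisfy
\begin{equation}\label{eq:y}
QK\vec y=(Z-\zeta I)^{-1}W\vec d,\qquad\text{equivalently,}\qquad (H-\zeta K)\vec y=\begin{bmatrix}R_W\vec d\\ \vec 0\end{bmatrix}.
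\end{equation}
So the proof applies whenever~\eqref{eq:y} is solvable. Conversely, if~\eqref{eq:update} solves the enlarged IEP, then $\widehat C=(QK\oplus1)Q_R\widehat S$ by Lemma~\ref{lem:criterion}, and the last column of this identity provides a solution of~\eqref{eq:y}.
\end{remark}

\begin{remark}[Working with the pencil alone]\label{rem:cost}
The matrices $X$, $C$ and $Q$ need not be formed. A nonsingular upper triangular factor on the right does not affect whether a matrix is upper triangular. In the proof of Theorem~\ref{thm:update} we may therefore replace $\widetilde R$ and $\widetilde S$ by
\begin{equation*}
\widetilde R\,(R^{-1}\oplus1)=\begin{bmatrix}I_n&*\\ \vec u^T&*\end{bmatrix},\qquad
\widetilde S\,(S_1^{-1}\oplus1)=\begin{bmatrix}\left[\begin{smallmatrix}I_{n-p}\\0\end{smallmatrix}\right]&\vec y\\[1ex] \vec u^T\uK&\dfrac{\vec w_{n+1}^H\vec d}{z_{n+1}-\zeta}\end{bmatrix},
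\end{equation*}
where $\vec u^T=\vec w_{n+1}^H\Phi(z_{n+1})$ and we used~\eqref{eq:pencil}. The starred entries do not influence $Q_L$. The vector $\vec u$ comes from the recurrence~\eqref{eq:rec}, and $\vec y$ from the $p$-Hessenberg system~\eqref{eq:y}. The new $R_W$ is the top block of $Q_L[R_W^T,\,0,\,\overline{\vec w}_{n+1}]^T$. For fixed $p$, updating $H$, $K$ and $R_W$ thus takes $\mathcal O(n^2)$ operations, the same order as in~\cite{Ver}.
\end{remark}

If $K$ is unitary, then $X=QR$ and $C=(Q\uK)S_1$ are both QR factorizations. Their uniqueness fixes $Q$ and $(\uH,\uK)$ up to unitary diagonal scalings. Starting from a unitary $K$, our update therefore produces the same recurrence as the algorithm of~\cite{Ver}, up to these scalings.

\section{Conclusion and future work}\label{sec:conclusion}
For distinct finite poles, the IEP for vector-valued rational functions is equivalent to the two factorizations~\eqref{eq:criterion}, together with $ZQK=QH$. For a regular pencil and a positive definite inner product, the updating theorem follows by applying the standard QR update to each factorization. All our statements concern exact arithmetic. It remains to be studied how the rotations of Remark~\ref{rem:cost} compare in floating point arithmetic with those obtained by swapping eigenvalues.

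\begin{thebibliography}{99}

\bibitem{Rut} H.~Rutishauser, On Jacobi rotation patterns, in: Proc. Sympos. Appl. Math., Vol.~15, Amer. Math. Soc., 1963, pp.~219--239.

\bibitem{GH} W.~B. Gragg, W.~J. Harrod, The numerically stable reconstruction of Jacobi matrices from spectral data, Numer. Math. 44 (1984) 317--335.

\bibitem{EGK} S.~Elhay, G.~H. Golub, J.~Kautsky, Updating and downdating of orthogonal polynomials with data fitting applications, SIAM J. Matrix Anal. Appl. 12 (1991) 327--353.

\bibitem{BVB} A.~Bultheel, M.~Van Barel, Vector orthogonal polynomials and least squares approximation, SIAM J. Matrix Anal. Appl. 16 (1995) 863--885.

\bibitem{VFGM} M.~Van Barel, D.~Fasino, L.~Gemignani, N.~Mastronardi, Orthogonal rational functions and structured matrices, SIAM J. Matrix Anal. Appl. 26 (2005) 810--829.

\bibitem{DVB} S.~Delvaux, M.~Van Barel, Orthonormal rational function vectors, Numer. Math. 100 (2005) 409--440.

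\bibitem{VVV} N.~Van Buggenhout, M.~Van Barel, R.~Vandebril, Generation of orthogonal rational functions by procedures for structured matrices, Numer. Algorithms 89 (2022) 551--582.

\bibitem{FVVV} A.~Faghih, M.~Van Barel, N.~Van Buggenhout, R.~Vandebril, Constructing Sobolev orthonormal rational functions via an updating procedure, arXiv:2503.13711 (2025).

\bibitem{FVV} A.~Faghih, M.~Van Barel, R.~Vandebril, Updating and downdating the recurrences of discrete multiple orthogonal polynomials on the real line, arXiv:2608.25758 (2026).

\bibitem{Ver} R.~Vermeiren, Orthogonal vector-valued rational functions with applications in rational approximation, arXiv:2601.11317 (2026).

\bibitem{VD} P.~Van Dooren, A generalized eigenvalue approach for solving Riccati equations, SIAM J. Sci. Statist. Comput. 2 (1981) 121--135.

\bibitem{GGMS} P.~E. Gill, G.~H. Golub, W.~Murray, M.~A. Saunders, Methods for modifying matrix factorizations, Math. Comp. 28 (1974) 505--535.

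\bibitem{Fas} D.~Fasino, Rational Krylov matrices and QR steps on Hermitian diagonal-plus-semiseparable matrices, Numer. Linear Algebra Appl. 12 (2005) 743--754.

\bibitem{BG} M.~Berljafa, S.~G\"uttel, Generalized rational Krylov decompositions with an application to rational approximation, SIAM J. Matrix Anal. Appl. 36 (2015) 894--916.

\bibitem{CMV} D.~Camps, K.~Meerbergen, R.~Vandebril, A rational QZ method, SIAM J. Matrix Anal. Appl. 40 (2019) 943--972.

\end{thebibliography}

\end{document}
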